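# One instrument for many treatments: minimax estimation of average effects with a rough nonparametric first stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental-variables methods usually require as many instruments as there are active treatments, and in high dimensions they usually require a linear outcome equation. We show that a nonlinear first stage can replace both requirements. We consider $p$ treatments, each a function of one continuous instrument plus noise, and a nonparametric, nonseparable outcome equation that involves at most $s$ of them. The first stage has Hölder smoothness $d>3/2$ and satisfies a roughness condition, which holds for almost every first stage of that smoothness. The mean outcome under a shift of the treatments has smoothness $\gamma$. The average effects of all $p$ treatments are then identified if $\gamma>d$, and need not be if $\gamma\le d$. For $\gamma>d$, $s\ge2$ and sub-Gaussian errors, the minimax rate is
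$$n^{-(\gamma-d)/\max(2\gamma,\ \gamma+d+1/2)},$$
up to a factor polynomial in $s$, $\log(pn)$ and the roughness constant. A polynomial-time estimator attains the exponent $(\gamma-d)/(2\gamma+1)$. With a valid instrument and an independent Gaussian component in the treatment noise, its exponent is arbitrarily close to $1/2$ for every bounded sparse outcome equation, including binary ones. The upper bounds extend to sparse additive first stages with independent instruments.

**Keywords:** Average treatment effect; High-dimensional inference; Instrumental variables; Minimax rate; Order condition.

## 1. Introduction

An instrumental variable moves the treatments and leaves the unmeasured confounders alone. The classical order condition asks for at least as many instruments as endogenous treatments. The reason is geometric: $q$ instruments move the mean of the treatments along a $q$-dimensional surface, and the data appear to say nothing about directions that leave it. With a Gaussian linear first stage, the condition remains necessary for identifying a nonparametric outcome equation (Newey and Powell, 2003). Control-variable identification of average derivatives likewise uses instruments that move the treatments in every direction (Imbens and Newey, 2009).

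High-dimensional theory has concentrated on sparse linear outcome equations (Gautier and Tsybakov, 2011; Lin et al., 2015; Zhu, 2018; Gold et al., 2020; Belloni et al., 2022). Niu, Gu and Li (2022) let the first stage be a sparse additive model with components of smoothness $d>3/2$. They obtain an error bound of order $n^{-d/(2d+1)}$, up to sparsity and logarithmic factors, and leave single-index, nonparametric, binary and survival outcomes open. Their restricted eigenvalue condition can hold with a single instrument, because nonlinear functions of one variable can be linearly independent. For parametric outcome equations this device is old (Kelejian, 1971). We ask whether nonlinearity still substitutes for missing instruments when the outcome equation is unknown, and at what statistical cost.

The answer depends on a comparison of smoothness. One instrument reveals the mean outcome along a curve in $\mathbb R^p$. On each interval of length $h$, a typical curve of smoothness $d$ departs from every low-degree polynomial by about $h^d$, in every sparse direction. A response of smoothness $\gamma>d$ cannot imitate these departures, so they act as small experiments on each treatment. The comparison often favours identification, since idiosyncratic noise in the treatments smooths the response but not the first stage.

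We make three contributions. First, we prove that one instrument with a rough first stage identifies all average effects when $\gamma>d$, and that this threshold is sharp. Second, we find the minimax exponent for $\gamma>d$ under sub-Gaussian errors. It does not depend on $s$ or $p$, and it changes form at $\gamma=d+1/2$. A linear-programming estimator is somewhat slower, but is nearly root-$n$ for bounded sparse outcome equations when the treatment noise has an independent Gaussian component. Third, we treat additive first stages. When $\gamma\le d$, identification can fail with $s-1$ instruments, whereas two instruments suffice for almost every first stage if the response is additive and $\gamma>1$.

Earlier ways around the order condition use other structure. They include sparse linear effects (Pfister and Peters, 2022), covariates (Caetano and Escanciano, 2021), an outcome that is invertible in the unobservable (Torgovitsky, 2015; Gunsilius, 2023), and independence of an additive error (Saengkyongam et al., 2022). For one treatment, our target is the average marginal effect studied by Schennach et al. (2012).

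The comparison of roughness also has precedents. Regression kink designs use it at a single point (Card et al., 2015). Datta and Stein (2025) use it to estimate linear slopes, including multivariate ones, under spatial confounding, and Huang (2026) derives minimax rates for a spatial slope. Our identification argument is a higher-order relative of the deterministic Norris lemma of Hairer and Pillai (2013). To our knowledge, no minimax rate was known for nonparametric average effects in this model with fewer instruments than active treatments.

## 2. The sparse nonparametric instrumental-variables model

We observe $n\ge2$ independent copies $(y_i,x_i,z_i)$ of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times[0,1]$, where
$$Y=g(X,\eta),\qquad X=f(Z)+\varepsilon,\qquad E(\varepsilon\mid Z)=0. \tag{1}$$
The unobservable $\eta$ may have any dimension and may depend on $\varepsilon$. Define
$$G(z,w)=E\{g(w+\varepsilon,\eta)\mid Z=z\},\qquad R(z)=E(Y\mid Z=z)=G(z,f(z)).$$
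We call the instrument valid if it is independent of $(\varepsilon,\eta)$. Then $G$ does not depend on $z$. Our upper bounds also allow smooth dependence on $z$. The parameter of interest is
$$\beta=E\,\theta(Z),\qquad \theta(z)=\nabla_wG(z,f(z)).$$
Equivalently, $\beta$ is the gradient of $a\mapsto E\,g(X+a,\eta)$ at zero. If $Y=X^{\mathrm T}\beta+\eta$, it is the coefficient vector.

For $a>1$, put $\underline a=\lceil a\rceil-1$. Let $|\varphi|_a$ be the smallest number that bounds the partial derivatives of $\varphi$ of orders $1,\dots,\underline a$, and also the $(a-\underline a)$-Hölder constants, for the $\ell_1$ distance, of those of order $\underline a$. Fix $d>3/2$, $B\ge2$ and $\sigma_0\ge1$.

**Assumption 1.** The density of $Z$ lies in $[1/B,B]$. For all $\ell$, $\|f_\ell\|_\infty\le B$ and $|f_\ell|_d\le B$. Also $\|R\|_\infty\le B$. Given $Z$, the variables $Y-R(Z)$ and $\varepsilon_\ell$ are each sub-Gaussian with parameter $\sigma_0$.

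**Assumption 2.** The function $G$ depends on $w$ only through $w_{\mathcal L}$, for an unknown set with $|\mathcal L|\le s$, and $|G|_\gamma\le B$.

For an interval $I$, write $\langle\varphi\rangle_I=|I|^{-1}\int_I\varphi$. Let $\mathcal P_k$ be the polynomials of degree at most $k=\lceil d\rceil$, and put
$$\operatorname{osc}_I(\varphi)=\min_{\pi\in\mathcal P_k}\langle(\varphi-\pi)^2\rangle_I^{1/2}.$$

**Assumption 3 (roughness).** For some $L\ge1$, all dyadic intervals $I$ with $|I|\ge1/n$, all $\epsilon\in[1/n,1]$ and all $b\in\mathbb R^p$,
$$\|b\|_\infty\le\epsilon\|b\|_1+L\epsilon^{-2d}|I|^{-d}\operatorname{osc}_I(b^{\mathrm T}f). \tag{2}$$

If $\|b\|_1\le4s\|b\|_\infty$, taking $\epsilon=1/(8s)$ bounds $\operatorname{osc}_I(b^{\mathrm T}f)$ from below. So (2) is a restricted eigenvalue condition, imposed on every interval after polynomials are partialled out. It does not involve the outcome. It resembles the self-similarity condition of Giné and Nickl (2010), and like that condition it is generic.

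To make this precise, fix $\psi\in C_c^\infty(0,1)$ orthogonal to $\mathcal P_k$ with $\int\psi^2=1$. For independent random signs $\xi_{\ell ji}$ and $\tau\in(0,1]$, put
$$f_\ell(z)=f_\ell^0(z)+\tau\sum_{j\ge1}j^{-2}2^{-jd}\sum_{i=0}^{2^j-1}\xi_{\ell ji}\,\psi(2^jz-i). \tag{3}$$
The perturbation has supremum norm and $|\cdot|_d$ of order at most $\tau$.

**Proposition 1.** *Let $f^0$ be any function with $\max_\ell|f_\ell^0|_d\le B$. With probability at least $1-(pn)^{-2}$, the first stage (3) satisfies Assumption 3 with $L=C\{\log(pn)\}^{5d+2}$, where $C$ depends only on $d,B,\tau,\psi$.*

For fixed $p$, call $f$ *rough* if Assumption 3 holds for all large $n$ with $L=n^{o(1)}$. By the Borel–Cantelli lemma, (3) is almost surely rough, whatever $f^0$ is. Thus almost every first stage is rough, in the sense of prevalence (Hunt et al., 1992).

**Theorem 2.** *Fix $p$, let $f$ be rough and let $\gamma>d$. Among models with first stage $f$ that satisfy Assumptions 1 and 2, the law of $(Y,X,Z)$ determines $\theta$ and $\beta$.*

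Theorem 8 shows that the conclusion can fail when $\gamma\le d$.

## 3. Non-asymptotic analysis

Let $\gamma>d$, fix $\alpha\in(0,1/2]$, and put
$$K=2s\sigma_0L\log(pn/\alpha),\qquad \rho=\frac{\gamma-d}{\max(2\gamma,\ \gamma+d+1/2)}.$$
Below, $c$, $C$, $C_1$ and $C_2$ are positive constants that depend only on $(d,\gamma,B)$. Interval lengths are rounded to powers of two. If $n<K^{C_2}$, the estimators return zero.

**Replicates and first stage.** Hold out half of the sample. Cut $[0,1]$ into $N=\lceil n/K^C\rceil$ equal bins, and let $T=\lceil(d+3)\log_2n\rceil+2$. For $t\le T$, let $\mathsf X_t(z)$ and $\mathsf Y_t(z)$ be the treatments and outcome of the $t$th remaining observation in the bin that contains $z$. Let $\hat f$ be the $L_2$ projection of $\mathsf X_1$ onto piecewise polynomials of degree $\underline d$, on cells of length $h_0\asymp n^{-1/(2d+1)}$.

**Local regressors.** Cut $[0,1]$ into windows $J$ of length $h$, with left endpoints $z_J$. On $J$, let $\pi_J$ be the projection of $\hat f$ onto polynomials of degree $\underline d$. With $m=\underline\gamma$, $D_0=(2s+2)^m$ and $W=CD_0$, put
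$$u=(z-z_J)/h,\qquad h_*=Wh^d,\qquad \hat V=(\hat f-\pi_J)/h_*.$$
Let $M(u,v)$ be the vector of monomials of degree at most $m$ in $(u,v)\in\mathbb R^{1+p}$, and let $\hat M=M(u,\hat V)$. For a polynomial $P$, the first-order correction for a generated regressor (Newey, 1994) is
$$(\mathcal TP)(z,x)=P(u,\hat V)+h_*^{-1}\nabla_vP(u,\hat V)^{\mathrm T}\{x-\hat f(z)\}.$$
Set $\Phi=h_*\mathcal TM$ and $\Lambda_\ell=\mathcal T\partial_{v_\ell}M$. Given coefficient vectors $\hat c_J$, we estimate $\beta_\ell$ by
$$\text{the held-out mean of }\ \Lambda_\ell(z_i,x_i)^{\mathrm T}\hat c_{J(z_i)}, \tag{4}$$
where $J(z)$ is the window containing $z$.

**The rate-optimal estimator.** For each set $S$ of at most $2s$ treatments, keep only those treatments. In each window start from $c^2=0$, iterate
$$c^t=c^{t-1}+\big\langle\zeta\{\mathsf Y_t-\Phi(\cdot,\mathsf X_t)^{\mathrm T}c^{t-1}\}\big\rangle_J\qquad(t=3,\dots,T), \tag{5}$$
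and put $\hat c_J=c^T$. A fresh replicate at each step removes the bias that would survive averaging over windows. The instrument $\zeta$ depends on the regime.

* If $\gamma\ge d+1/2$, take $h\asymp K^{C_1}n^{-1/(2\gamma)}$ and $\zeta=h_*^{-1}\langle\hat M\hat M^{\mathrm T}\rangle_J^{-1}\hat M$. Define $\hat\beta^S$ by (4).
* If $\gamma<d+1/2$, the useful scale is finer than $h_0$, so we pool weak instruments by sample splitting (Angrist and Krueger, 1995). Take cells of length $h\asymp n^{-1/(\gamma+d+1/2)}$ inside windows of length $H\asymp K^{C_1}h^{2(\gamma-d)}$. On each cell, take the piecewise polynomials of degree $k$ on $N_0=\lceil K^C\rceil$ equal pieces that are orthogonal to $\mathcal P_k$. Let the vector $\phi$ be an orthonormal basis, for $\langle\cdot\rangle_J$, of the sum of these spaces over the cells of $J$. Put
$$\hat\Theta_t=\langle\phi\,\mathsf X_{tS}^{\mathrm T}\rangle_J,\qquad \zeta=(\hat\Theta_1^{\mathrm T}\hat\Theta_2)^{-1}\hat\Theta_1^{\mathrm T}\phi,\qquad \Phi(z,x)=x_S.$$
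Let $\hat\beta^S$ be the held-out mean of $\hat c_{J(z_i)}$, with zeros outside $S$.

If a matrix to be inverted is singular, set $\zeta=0$. Finally, aggregate over pairs of supports, in the spirit of Cai and Low (2004) and Juditsky and Nemirovski (2020):
$$\hat\beta_\ell=\min_{|S|\le s}\ \max_{|S'|\le s}\ \hat\beta_\ell^{S\cup S'}. \tag{6}$$

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\gamma>d$. With probability at least $1-\alpha$,*
$$\|\hat\beta-\beta\|_\infty\le K^Cn^{-\rho}.$$

The bound is uniform over the model, so it also gives simultaneous confidence intervals. Keeping the $s$ largest entries of $\hat\beta$ gives the same bound in $\ell_1$. When $L$ is as in Proposition 1 and $\sigma_0$ is fixed, consistency allows $s$ and $\log p$ to grow as small powers of $n$.

**Theorem 4.** *Let $\gamma>d$, $p\ge s\ge2$, $n\ge C$ and $L\ge C\{\log(pn)\}^{5d+2}$. Then*
$$\inf_{\tilde\beta}\ \sup\ \mathbb P\big(\|\tilde\beta-\beta\|_\infty\ge cn^{-\rho}\big)\ge1/4,$$
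*where the supremum is over models satisfying Assumptions 1–3. The bound holds even if the instrument is valid and $\mathcal L=\{1,2\}$ is known.*

Hence $\rho$ is the minimax exponent whenever $K=n^{o(1)}$ and the conditions of Theorem 4 hold. It decreases in $d$: a smoother first stage makes the problem harder.

**A polynomial-time estimator.** The estimator (6) visits $O(p^{2s})$ sets. Instead, take $h\asymp K^{C_1}n^{-1/(2\gamma+1)}$ and $\mu=K^Ch^\gamma$, keep all treatments, and solve in each window the Dantzig program (Candès and Tao, 2007)
$$\min\|c\|_1\quad\text{subject to}\quad\big\|\big\langle\hat M\{\mathsf Y_2-\Phi(\cdot,\mathsf X_2)^{\mathrm T}c\}\big\rangle_J\big\|_\infty\le\mu. \tag{7}$$
This linear program has $O(p^m)$ variables and constraints. Let $\check\beta$ be the estimator (4) built from its solutions.

**Theorem 5.** *Suppose Assumptions 1–3 hold with $\gamma>d$. With probability at least $1-\alpha$,*
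$$\|\check\beta-\beta\|_\infty\le K^Cn^{-(\gamma-d)/(2\gamma+1)}.$$

Gaussian noise in the treatments makes $G$ smooth automatically.

**Corollary 6.** *Suppose Assumptions 1 and 3 hold and the instrument is valid. Let $\varepsilon=\varepsilon^\circ+\sigma_*\xi$, where $\sigma_*>0$ and $\xi\sim N(0,I_p)$ is independent of $(\varepsilon^\circ,\eta)$. Let $g$ be any measurable function with $|g|\le1$ that involves at most $s$ treatments. For every $a>0$, a suitable choice of $\gamma$ gives, with probability at least $1-\alpha$,*
$$\|\check\beta-\beta\|_\infty\le K^Cn^{-1/2+a},$$
*where $C$ depends only on $d,B,a,\sigma_*$.*

The condition on $\varepsilon$ holds if $(\varepsilon,\eta)$ is jointly Gaussian with $\operatorname{var}(\varepsilon\mid\eta)-\sigma_*^2I$ positive semidefinite. The corollary covers probit outcomes, bounded single-index and additive outcomes, and survival times censored at a fixed date. None of these forms has to be specified.

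## 4. Additive first stages

Now take $q$ instruments, jointly independent of $(\varepsilon,\eta)$, and the first stage of Niu, Gu and Li (2022):
$$X_\ell=F_\ell(Z)+\varepsilon_\ell,\qquad F_\ell(z)=\sum_{j=1}^qf_{j\ell}(z_j),\qquad Ef_{j\ell}(Z_j)=0. \tag{8}$$
Here $G(w)=E\,g(w+\varepsilon,\eta)$ and $\beta=E\,\nabla G(F(Z))$. We assume that each $Z_j$, each $f_{j\ell}$, the errors and $R$ obey the bounds in Assumption 1.

**Corollary 7.** *Suppose the instruments are mutually independent and Assumption 2 holds with $\gamma>d$. Suppose each treatment has between one and $r$ nonzero components, and for each $j$ the nonzero components $f_{j\ell}$ jointly satisfy Assumption 3. Then there are estimators that attain the bounds of Theorems 3 and 5 with $K=2rs\sigma_0L\log(pqn/\alpha)$.*

So each treatment needs one instrument that moves it, and all treatments may share the same one. The next result shows what further instruments can and cannot do.

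**Theorem 8.** *Fix $p$ and the first stage (8).*

*(a) Let $q<s\le p$, and suppose $F_{q+1}=\varphi(F_1,\dots,F_q)$ for some $\varphi$ on $\mathbb R^q$ with $|\varphi|_d<\infty$. If $1<\gamma\le d$, then $\beta$ is not identified under Assumption 2. If $\gamma>d$, no estimator has error $o_p(n^{-(\gamma-d)/(2\gamma)})$ uniformly under Assumption 2, even with the first stage known. For $q=1$, both claims hold with additive $G$.*

*(b) Let $q=2$, let $Z$ have support $[0,1]^2$, and let $G(w)=\sum_\ell G_\ell(w_\ell)$ satisfy Assumption 2 for some $\gamma>1$. If $(f_{1\ell})_{\ell\le p}$ is rough and no $f_{2\ell}$ is constant on an interval, then $\beta$ is identified among such models.*

The hypothesis of (a) holds whenever $z\mapsto(F_1,\dots,F_q)(z)$ is injective with nonsingular Jacobian. These first stages form a nonempty open set, and almost all of them are rough in each instrument. For them, when $\gamma\ge d+1/2$, using $s-1$ instruments cannot improve on the exponent attained with one.

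## 5. Discussion

In this model, the number of instruments needed depends on whether the first stage is rougher than the response. If it is, one instrument gives every average effect, at an exponent free of the dimension.

The results have limits. The instrument must be continuous, so three-valued genotypes are not covered. Assumption 3 excludes, for large $n$, a first stage that is linear or has extra smoothness on some interval. The power of $K$ in our bounds is large and is not matched by Theorem 4, and we make no claim about performance in moderate samples. The estimators use $d,\gamma,B,s,\sigma_0$ and $L$. Adaptation to these quantities remains open, as does attaining $\rho$ in polynomial time.

## Appendix A: Some useful lemmas

We write $a\preceq b$ if $a\le K^Cb$, and $\|\cdot\|$ for the Euclidean or spectral norm. Generic constants do not depend on $C_1$, which is chosen large afterwards. The constant $C_2$ is chosen last. Since $\|\beta\|_\infty\le B$, the upper bounds are trivial when $n<K^{C_2}$. We therefore assume $n\ge K^{C_2}$ in their proofs.

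**Lemma A.1.** *Let $|f_\ell|_d\le B$, let Assumption 2 hold with $\gamma>d$, and put $\gamma'=\min(\gamma,d+1/2)$. For intervals $I\subseteq J$ and $z,z_0\in J$,*
$$\|\theta(z)-\theta(z_0)\|_1\le Cs^C|J|^{1/2},\qquad \operatorname{osc}_I\{R-\theta(z_0)^{\mathrm T}f\}\le Cs^C\big(|I|^{\gamma'}+|I|^d|J|^{1/2}\big).$$

*Proof.* The first claim holds because $f$ is Lipschitz and $\gamma>3/2$. Let $\pi$ be the Taylor polynomial of $f$, of degree $\underline d$, at a point of $I$. Then $\|f-\pi\|_\infty\le C|I|^d$ on $I$. On the segment from $(z,\pi(z))$ to $(z,f(z))$, the gradient $\nabla_wG$ is within $Cs^C|J|^{1/2}$ of $\theta(z_0)$. Hence, on $I$,
$$R-\theta(z_0)^{\mathrm T}f=\{G(z,\pi(z))-\theta(z_0)^{\mathrm T}\pi(z)\}+O(s^C|I|^d|J|^{1/2}).$$
The function in braces has $|\cdot|_{\gamma'}\le Cs^C$. It is therefore within $Cs^C|I|^{\gamma'}$ of a Taylor polynomial of degree $\lceil\gamma'\rceil-1\le k$. ∎

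Call $\varphi\in L_2[0,1]$ a *test function for replicate $t$* if it is determined by the true model, the instrument values that are not held out, and replicates $1,\dots,t-1$.

**Lemma A.2.** *Fix a list of at most $(pn)^{Cs}$ test functions. With probability at least $1-\alpha/2$, every bin has at least $T$ observations, and each listed $\varphi$ satisfies*
$$\Big|\int\varphi(\mathsf Y_t-R)\Big|+\max_\ell\Big|\int\varphi(\mathsf X_{t\ell}-f_\ell)\Big|\preceq n^{-1/2}\|\varphi\|_{L_2}. \tag{9}$$

*Proof.* The first claim follows from the Chernoff bound and the choice of $N$. Condition on the instrument values and the earlier replicates. The functions $R$ and $f_\ell$ are $Cs$-Lipschitz, so binning contributes at most $Cs\|\varphi\|_{L_2}/N$. The rest is a sum of independent centred sub-Gaussian variables, weighted by the integrals of $\varphi$ over the bins. The squared weights sum to at most $\|\varphi\|_{L_2}^2/N$. A union bound completes the proof. ∎

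We work on this event for all test functions used below. The list has the required size, since there are at most $(p+1)^{2s}$ sets $S$, $n$ windows and $(p+2)^{2m}$ pairs of monomials. Applying (9) to the basis that defines $\hat f$ gives
$$\Delta:=\max_\ell\|\hat f_\ell-f_\ell\|_\infty\preceq h_0^d+(nh_0)^{-1/2}\preceq n^{-d/(2d+1)}. \tag{10}$$
In particular, $\Delta^2\preceq n^{-1/2}$.

In the next two lemmas, $J$ is a window of length $h$ with $\Delta\le h^d$, and $V=(f-\pi_J)/h_*$. On $J$, the polynomial $\pi_J$ is within $Ch^d$ of a Taylor polynomial of $f$. So its derivatives are bounded by $C$. As functions of $u\in[0,1]$, the coordinates of $V$ and $\hat V$ are bounded by $C/W\le1$, and $|V_\ell|_d\le C$.

The following lemma is the main step. It turns Assumption 3, which concerns linear functions of the first stage, into a compatibility condition for polynomials.

**Lemma A.3.** *Suppose $nh\ge K^C$. If $\|c\|_1\le2D_0\|c\|_\infty$, then*
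$$\langle\{c^{\mathrm T}M(u,V)\}^2\rangle_J\ge K^{-C}\|c\|_1^2.$$

*Proof.* For a polynomial $P(u,v)$, put $[P]=\sup_{u\in[0,1]}|P(u,V(u))|$. Consider $P$ of degree at most $m$ whose coefficients have $\ell_1$ norm at most $C$. On cubes of bounded side, $\nabla_vP$ is bounded in $\ell_1$ and Lipschitz from $\ell_\infty$ to $\ell_1$. The constants do not depend on $p$ or $W$.

Fix $u_0$ and a dyadic interval $I\ni u_0$ of length $a$. Let $b=\nabla_vP(u_0,V(u_0))$, and let $\varpi$ be the Taylor polynomial of $V$ at $u_0$ of degree $\underline d$. On $I$,
$$P(u,V)=P(u,\varpi)+b^{\mathrm T}(V-\varpi)+O(a^{d+1}).$$
The function $P(u,\varpi(u))$ is within $Ca^{k+1}\le Ca^{d+1}$ of $\mathcal P_k$. Thus $\operatorname{osc}_I(b^{\mathrm T}V)\le[P]+Ca^{d+1}$. Rescaling (2) gives, for $ah\ge1/n$ and $\epsilon\in[1/n,1]$,
$$\max_\ell[\partial_{v_\ell}P]\le C\epsilon+LW\epsilon^{-2d}(a^{-d}[P]+Ca).$$
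Suppose $[P]\le\delta$ with $2/(nh)\le\delta\le1$. Take $a\asymp\delta^{1/(d+1)}$ and $\epsilon=\delta^\vartheta$, where $\vartheta=1/\{(d+1)(2d+1)\}$. We obtain
$$\max_\ell[\partial_{v_\ell}P]\le CLW\delta^\vartheta. \tag{11}$$
This inequality is trivial when $\delta>1$.

Now let $Q=c^{\mathrm T}M$ with $\|c\|_1=1$, and suppose $[Q]\le\delta$ with $2/(nh)\le\delta\le1$. Applying (11) at most $m$ times gives $[\partial_v^\kappa Q]\le C(LW)^2\delta^{\vartheta^m}$ for every multi-index $\kappa$. Since $\|V\|_\infty\le C/W$,
$$\sup_u|\partial_v^\kappa Q(u,0)|\le C(LW)^2\delta^{\vartheta^m}+C/W.$$
Each $\partial_v^\kappa Q(u,0)$ is a polynomial in $u$ of degree at most $m$. Its coefficients are $\kappa!$ times entries of $c$, and every entry occurs in this way. Therefore
$$(2D_0)^{-1}\le\|c\|_\infty\le C(LW)^2\delta^{\vartheta^m}+C/W.$$
Choose the constant in $W=CD_0$ so that the last term is at most $(4D_0)^{-1}$. The inequality then fails for $\delta=K^{-C}$, so $[Q]>K^{-C}$. Finally, $Q(u,V(u))$ is $C$-Lipschitz, so its mean square is at least a constant multiple of $[Q]^3$. ∎

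A bar denotes evaluation at $x=f(z)$, as in $\bar\Phi(z)=\Phi(z,f(z))$.

**Lemma A.4.** *There are vectors $c_J$, supported on the monomials in $(u,v_{\mathcal L})$, with the following properties.*

*(a) We have $\|c_J\|_1\preceq h^{-d}$, and the entries on monomials that involve $v$ have $\ell_1$ norm $\preceq1$.*

*(b) On $J$, $|R-\bar\Phi^{\mathrm T}c_J|\preceq h^\gamma+n^{-1/2}$. Each entry of $\hat M$ and of $\bar\Phi/h_*$ is within $C\Delta/h^d$ of the corresponding entry of $M(u,V)$.*

*(c) Put $\lambda_J=E\{1_J(Z)\bar\Lambda_\ell(Z)\}$, so that $\|\lambda_J\|_\infty\le Ch$. Suppose the $\hat c_J$ do not use the held-out data and $\max_J\|\hat c_J-c_J\|_1\preceq1$. With probability at least $1-\alpha/2$, simultaneously over $\ell$ and over $(pn)^{Cs}$ such choices, the error of (4) is*
$$\preceq\Big|\sum_J\lambda_J^{\mathrm T}(\hat c_J-c_J)\Big|+h^{\gamma-1}+h^{-d}n^{-1/2}.$$

*Proof.* The function $G^*(a,w)=G(z_J+a,\pi_J(z_J+a)+w)$ satisfies $|G^*|_\gamma\preceq1$ for $a\in[0,h]$. Let $P$ be its Taylor polynomial of degree $m$ at zero, and define
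$$Q(u,v)=h_*^{-1}P(hu,h_*v)=c_J^{\mathrm T}M(u,v).$$
The coefficient of $u^jv^\kappa$ is $\preceq h^{j+d|\kappa|-d}$, which proves (a). Taylor's theorem gives
$$|R-h_*Q(u,V)|\preceq h^\gamma,\qquad|\theta_\ell-\partial_{v_\ell}Q(u,V)|\preceq h^{\gamma-1}.$$
The second and third $v$-derivatives of $Q$ are $\preceq h^d$ and $\preceq h^{2d}$, and $\|V-\hat V\|_\infty\le\Delta/h_*$. So replacing $h_*Q$ and $\partial_{v_\ell}Q$ by their linearizations at $\hat V$ costs $\preceq\Delta^2\preceq n^{-1/2}$. These linearizations are $\bar\Phi^{\mathrm T}c_J$ and $\bar\Lambda_\ell^{\mathrm T}c_J$. The entrywise bounds in (b) hold because monomials are Lipschitz on the unit cube.

For (c), condition on the data that are not held out. The summands in (4) are independent, have mean $\sum_J\lambda_J^{\mathrm T}\hat c_J$, and are sub-Gaussian with parameter $\preceq h^{-d}$. A union bound and the approximation of $\theta_\ell$ give the claim. ∎

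**Lemma A.5.** *Consider (5) on windows of length $H$, with $\Phi(z,x)=\Phi_0(z)+\Phi_1(z)x_S$ of dimension $\preceq1$. Let $\zeta,\Phi,c_J,\lambda_J$ be determined by the true model and the first two replicates. Suppose that on every window $\|c_J\|\le n^{d+1}$, $\|\lambda_J\|\preceq H$, $\|\Phi_1\|\preceq1$, $\|\Phi_1^{\mathrm T}c_J\|\preceq1$, and*

1. *$A_J=\langle\zeta\bar\Phi^{\mathrm T}\rangle_J$ satisfies $\|I-A_J\|\le1/4$;*
2. *$b_J=\langle\zeta(R-\bar\Phi^{\mathrm T}c_J)\rangle_J$ satisfies $\|b_J\|\le\delta\le1$;*
3. *$\langle\|\zeta\|^2\rangle_J\le\omega^2$, where $\omega(nH)^{-1/2}\le K^{-C}$ for a sufficiently large $C$.*

*Then $\max_J\|\hat c_J-c_J\|\le3$ and*
$$\Big|\sum_J\lambda_J^{\mathrm T}(\hat c_J-c_J)\Big|\preceq\delta+\omega n^{-1/2}+n^{-2}.$$

*Proof.* The errors $e_J^t=c^t-c_J$ satisfy $e_J^t=(I-A_J)e_J^{t-1}+b_J+\xi_J^t$, where
$$\xi_J^t=\big\langle\zeta\{\mathsf Y_t-R-(\mathsf X_t-f)_S^{\mathrm T}\Phi_1^{\mathrm T}c^{t-1}\}\big\rangle_J.$$
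By (9) and condition 3, $\|\xi_J^t\|\le(1+\|e_J^{t-1}\|)/4$. Induction gives $\|e_J^t\|\le2^{2-t}n^{d+1}+5/2$, which proves the first claim. Unrolling the recursion,
$$e_J^T=-(I-A_J)^{T-2}c_J+\sum_{t=3}^T(I-A_J)^{T-t}(b_J+\xi_J^t).$$
The terms in $c_J$ and $b_J$ contribute $\preceq n^{-2}+\delta$ to the weighted sum.

For each $t$, the quantity $\sum_J\lambda_J^{\mathrm T}(I-A_J)^{T-t}\xi_J^t$ is a sum of at most $2s+1$ integrals over $[0,1]$ of the form (9). On $J$, their test functions are $\preceq4^{t-T}(1+\|e_J^{t-1}\|)\|\zeta\|$. So this quantity is
$$\preceq\omega n^{-1/2}4^{t-T}(1+2^{-t}n^{d+1})\preceq\omega n^{-1/2}2^{t-T}.$$
Summing over $t$ completes the proof. ∎

## Appendix B: Proofs of results in Section 2

### Proof of Proposition 1

Fix $\ell$, a dyadic interval $I$, and a level $j$ that divides $I$ into $N_1\ge2$ subintervals. Let $\chi=\sum_i\xi_{\ell ji}\psi(2^jz-i)$, summed over these subintervals. Then $\langle\chi^2\rangle_I=1$ and $\chi$ is orthogonal to $\mathcal P_k$. For each $\ell'$,
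$$\langle\chi f_{\ell'}\rangle_I=1\{\ell'=\ell\}\,\tau j^{-2}2^{-jd}+N_1^{-1}\sum_i\xi_{\ell ji}a_{\ell'i}.$$
Here $a_{\ell'i}$ is the normalized inner product of the $i$th bump with $f_{\ell'}$, after level $j$ of $f_\ell$ has been removed. It is independent of the signs $\xi_{\ell j\cdot}$. The vanishing moments of $\psi$ give $|a_{\ell'i}|\le C2^{-jd}$.

Put $\lambda=\log(pn)$. By Hoeffding's inequality, with probability at least $1-(pn)^{-2}$ the last term is at most $C2^{-jd}(\lambda/N_1)^{1/2}$ for all $\ell,\ell'$, all $|I|\ge1/n$ and all the values of $N_1$ used below. Since $\operatorname{osc}_I(b^{\mathrm T}f)\ge|\langle\chi\,b^{\mathrm T}f\rangle_I|$,
$$|b_\ell|\le Cj^2(\lambda/N_1)^{1/2}\|b\|_1+Cj^2N_1^d|I|^{-d}\operatorname{osc}_I(b^{\mathrm T}f).$$
Take $N_1$ to be the least power of two above $C'\lambda^5\epsilon^{-2}$. This uses $O(\log n)$ values, and $j\le C(1+\log C')\lambda$. For large $C'$, inequality (2) follows with the stated $L$. ∎

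### Proof of Theorem 2

The law of the data determines the continuous function $R$. By taking differences, it suffices to prove that
$$|G|_\gamma<\infty\ \text{ and }\ G(z,f(z))\equiv0\quad\Longrightarrow\quad\theta\equiv0. \tag{12}$$
Fix $z_0$ and a dyadic interval $I\ni z_0$ with $1/n\le|I|<2/n$. Lemma A.1 with $J=I$ gives $\operatorname{osc}_I\{\theta(z_0)^{\mathrm T}f\}=O(n^{-\gamma'})$. Inequality (2) with $\epsilon=1/(2p)$ then gives $\|\theta(z_0)\|_\infty=O(Ln^{d-\gamma'})$. This tends to zero. ∎

## Appendix C: Proofs of results in Section 3

### Proof of Theorem 3

It suffices to bound $\|\hat\beta^S-\beta\|_\infty$ for all $S\supseteq\mathcal L$ with $|S|\le2s$. Indeed, the choice $S=\mathcal L$ in (6) then bounds $\hat\beta_\ell$ from above, and the choice $S'=\mathcal L$ bounds it from below. Fix such a set $S$.

*Case $\gamma\ge d+1/2$.* By (10), $\Delta/h^d\preceq K^{-C_1}$. There are at most $D_0$ monomials in $(u,v_S)$. So Lemma A.3 shows that their Gram matrix
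$$\Gamma=\langle M(u,V)M(u,V)^{\mathrm T}\rangle_J$$
has least eigenvalue at least $K^{-C}$. By Lemma A.4(b), both $\langle\hat M\hat M^{\mathrm T}\rangle_J$ and $\langle\hat M\bar\Phi^{\mathrm T}\rangle_J/h_*$ are within $K^{C-C_1}$ of $\Gamma$.

For large $C_1$, condition 1 of Lemma A.5 follows, and $\omega\preceq h^{-d}$. Condition 3 holds with $H=h$, since $nh^{2d+1}\ge nh^{2\gamma}\ge K^{C_1}$. Lemma A.4(b) gives $\delta\preceq h^{\gamma-d}$, and Lemma A.4(a) gives the remaining hypotheses. By Lemmas A.5 and A.4(c), the error is
$$\preceq h^{\gamma-d}+h^{-d}n^{-1/2}\le K^{C(1+C_1)}n^{-\rho}.$$

*Case $\gamma<d+1/2$.* Let $b$ be supported on $S$, and let $I$ be a cell. Inequality (2) with $\epsilon=1/(4s)$ gives $\operatorname{osc}_I(b^{\mathrm T}f)\ge K^{-C}h^d\|b\|$. Piecewise polynomials on $N_0$ pieces approximate $b^{\mathrm T}f$ within $C\|b\|_1(h/N_0)^d$. By the choice of $N_0$, this is at most half of the lower bound. Hence all singular values of $\Theta=\langle\phi f_S^{\mathrm T}\rangle_J$ lie between $K^{-C}h^d$ and $K^Ch^d$.

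Write $\hat\Theta_t=\Theta+E_t$, $\nu=(nH)^{-1/2}$ and $\nu_0=(nh)^{-1/2}$. The choices of $h$ and $H$ give
$$\nu\nu_0\asymp K^{-C_1/2}h^{2d},\qquad h^d\le C\nu_0,\qquad\nu\le Ch^d.$$
By (9), $\|E_t^{\mathrm T}a\|\preceq\nu\|a\|$ for each vector $a$ used below, since each is determined before replicate $t$. The dimension of $\phi$ is $\preceq H/h$, so $\|\hat\Theta_1\|\preceq\nu_0$. Put $\hat\Gamma=\hat\Theta_1^{\mathrm T}\hat\Theta_2$. Then
$$\|\hat\Gamma-\Theta^{\mathrm T}\Theta\|\le\|E_1^{\mathrm T}\Theta\|+\|\hat\Theta_1^{\mathrm T}E_2\|\preceq\nu\nu_0.$$
For large $C_1$, it follows that $\|\hat\Gamma^{-1}\|\preceq h^{-2d}$. Since $A_J=I-\hat\Gamma^{-1}\hat\Theta_1^{\mathrm T}E_2$, condition 1 holds. Also $\omega\preceq h^{-2d}\nu_0$, so $\omega\nu\preceq K^{-C_1/2}$. This gives condition 3 and $\omega n^{-1/2}\le H^{1/2}$.

Take $c_J=\theta_S(z_J)$ and $r_J=\langle\phi(R-c_J^{\mathrm T}f_S)\rangle_J$. Lemma A.1, applied on each cell, gives
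$$\|r_J\|\preceq h^\gamma+h^dH^{1/2}\preceq h^dH^{1/2}.$$
Therefore
$$\|b_J\|=\|\hat\Gamma^{-1}(\Theta^{\mathrm T}r_J+E_1^{\mathrm T}r_J)\|\preceq h^{-2d}(h^d+\nu)\|r_J\|\preceq H^{1/2}.$$
Apply Lemma A.5 with $\lambda_J$ equal to $\mathbb P(Z\in J)$ times a coordinate vector. By Lemma A.1, replacing $\theta_S$ by $c_J$ on $J$ costs $\preceq H^{1/2}$. By Hoeffding's inequality, the held-out mean adds $\preceq n^{-1/2}$ for all $S$, with probability at least $1-\alpha/2$. The total error is $\preceq H^{1/2}\le K^{C+C_1}n^{-\rho}$. ∎

### Proof of Theorem 4

Let $Z$ be uniform. Draw $f$ from (3) with $f_1^0(z)=z$ and $f_\ell^0=0$ for $\ell>1$. Take $\tau$ so small that $1/2\le f_1'\le3/2$ and the bounds on $f$ in Assumption 1 hold. By Proposition 1, Assumption 3 holds with probability at least $15/16$.

Let $\varepsilon\sim N(0,I_p)$ and $\eta_0\sim N(0,1)$ be independent of each other and of $Z$. For a function $G$, put $\eta=(\varepsilon,\eta_0)$ and $g(x,\eta)=G(x-\varepsilon)+\eta_0$. The instrument is valid, the response is $G$, and $Y=G(f(Z))+\eta_0$.

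For $h=2^{-j_0}$, write $f=\bar f+\tilde f$, where $\tilde f$ collects the levels $j\ge j_0$. Formula (3) defines these functions on $\mathbb R$. They satisfy
$$\|\tilde f_\ell\|_\infty\le Ch^d,\qquad|\bar f_\ell|_a\le Ch^{-(a-d)_+}\quad(a\in\{2,\gamma\}).$$
We use the tame estimate for compositions and inverses (Hörmander, 1976, Appendix A): if $|u'|\le2$ and $1/2\le v'\le2$, then $|u\circ v^{-1}|_a\le C_a(1+|u|_a+|v|_a)$. Thus $\varphi=\bar f_2\circ\bar f_1^{-1}$ satisfies $|\varphi|_a\le Ch^{-(a-d)_+}$ and $|\varphi'|\le C$.

We compare
$$G^0=0,\qquad G^1(w)=\delta\{w_2-\varphi(w_1)\},\qquad\delta=c_0h^{\gamma-d}.$$
For small $c_0$, both satisfy Assumption 2, and their values of $\beta_2$ are $0$ and $\delta$. Under $G^1$ we have $R=\delta\varrho$, where
$$\varrho=\tilde f_2-\{\varphi(\bar f_1+\tilde f_1)-\varphi(\bar f_1)\},\qquad\|\varrho\|_\infty\le Ch^d.$$
We show that the Kullback–Leibler divergence between the two mixture laws is at most $Cc_0^2$.

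*Case $\gamma\ge d+1/2$.* Take $h\asymp n^{-1/(2\gamma)}$. Given $f$, the divergence is at most $Cn\delta^2h^{2d}\le Cc_0^2$.

*Case $\gamma<d+1/2$.* Take $h\asymp n^{-1/(\gamma+d+1/2)}$. We average over the fine-scale signs, as in Robins et al. (2009). Condition on the design and on the levels below $j_0$. Treatments $3,\dots,p$ carry no information, and the data in different dyadic cells of length $h$ are independent.

Consider a cell with $n_I$ observations. After subtracting $\bar f$, its data form a standard Gaussian vector with random mean $(\mu,0)$ under $G^0$ and $(\mu,\delta\varrho)$ under $G^1$. Here $\mu$ lists the values of $\tilde f_1,\tilde f_2$, and $\varrho$ now denotes the vector of its values. The law of $\mu$ is symmetric, and
$$\|\mu\|^2,\ \|\varrho\|^2\le\omega_I:=Cn_Ih^{2d}.$$
Expanding $\varphi$ to first order and using $(2-d)_+\le1/2$ gives $\|E\varrho\|^2\le Cn_Ih^{4d-1}$.

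Let $p_0,p_1$ be the two densities relative to the standard Gaussian law. Symmetry gives $p_0\ge e^{-\omega_I/2}$. Let $(\mu',\varrho')$ be an independent copy of $(\mu,\varrho)$. Then
$$\begin{aligned}\chi^2&\le e^{\omega_I/2}\int(p_1-p_0)^2=e^{\omega_I/2}\,E\big\{e^{\mu^{\mathrm T}\mu'}(e^{\delta^2\varrho^{\mathrm T}\varrho'}-1)\big\}\\&\le\delta^2e^{3\omega_I}\big(\|E\varrho\|^2+2\omega_I^2\big).\end{aligned}$$
The count $n_I$ is binomial, with $nh\ge1$ and $nh^{2d+1}\le C$. Hence $E(n_I^je^{3\omega_I})\le C(nh)^j$ for $j=1,2$. Summing over cells and using $nh^2\ge1$, the divergence is at most
$$C\delta^2(nh^{4d-1}+n^2h^{4d+1})\le Cc_0^2n^2h^{2\gamma+2d+1}\le Cc_0^2.$$

In both cases $\delta\asymp n^{-\rho}$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$. Every estimator then errs by at least $\delta/2$ with probability at least $3/8$ under one of the mixtures. Removing the event on which Assumption 3 fails leaves probability at least $1/4$. ∎

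### Proof of Theorem 5

The choice of $h$ and (10) give
$$\Delta/h^d\preceq K^{-C_1},\qquad(nh)^{-1/2}\le K^{-C_1}h^\gamma.$$
By Lemma A.4(a), Lemma A.4(b) and (9), the vector $c_J$ is feasible for (7). Since $c_J$ has at most $D_0$ nonzero entries, $e=\hat c_J-c_J$ satisfies $\|e\|_1\le2D_0\|e\|_\infty$.

Let $\hat A=h_*^{-1}\langle\hat M\Phi(\cdot,\mathsf X_2)^{\mathrm T}\rangle_J$, and let $\Gamma$ be the Gram matrix of all monomials at $(u,V)$. Feasibility gives $\|\hat Ae\|_\infty\le2\mu/h_*$. Each entry of $\Phi$ involves at most $m$ treatments. So Lemma A.4(b) and (9) show that the entries of $\hat A-\Gamma$ are $\preceq K^{-C_1}$. By Lemma A.3,
$$K^{-C}\|e\|_1^2\le e^{\mathrm T}\Gamma e\le2\mu h_*^{-1}\|e\|_1+K^{C-C_1}\|e\|_1^2.$$
For large $C_1$, this gives $\|e\|_1\preceq h^{\gamma-d}$ in every window. Lemma A.4(c) completes the proof. ∎

### Proof of Corollary 6

The response $G$ is the convolution of a function of $w_{\mathcal L}$, bounded by one, with a Gaussian density. Differentiating the density and applying the Cauchy–Schwarz inequality to the Hermite polynomials gives $|\partial^\kappa G|\le(\kappa!)^{1/2}\sigma_*^{-|\kappa|}$. Thus Assumption 2 holds for every $\gamma$, with a constant that depends only on $\gamma$ and $\sigma_*$. Apply Theorem 5 with $(\gamma-d)/(2\gamma+1)\ge1/2-a$. ∎

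## Appendix D: Proofs of results in Section 4

### Proof of Corollary 7

Let $A_j=\{\ell:f_{j\ell}\ne0\}$. By independence, $E(X_\ell\mid Z_j)=f_{j\ell}(Z_j)$, and the residual is sub-Gaussian with parameter $Cr\sigma_0$. The bound (10) does not use roughness, so it holds for all pairs $(j,\ell)$ after a union bound. For $\ell\in A_j$, inequality (2) with $\epsilon=1/2$ gives $\|f_{j\ell}\|_\infty\ge2^{-2d-1}/L$. Thresholding $\|\hat f_{j\ell}\|_\infty$ at half of this value therefore recovers every $A_j$.

Fix $j$. Regard $X_{A_j}$ as the treatments, and absorb the other instruments and treatments into the errors. This is model (1) with the valid instrument $Z_j$. Its response is an average of translates of $G$, so it satisfies Assumption 2, and its average effects are $\beta_{A_j}$. The outcome residual remains sub-Gaussian because $|E(Y\mid Z)-E(Y\mid Z_j)|\le2B$. Apply Theorem 3 or 5 with failure probability $\alpha/(2q)$ for each $j$. Estimate $\beta_\ell$ from any $j$ with $\ell\in A_j$. ∎

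### Proof of Theorem 8

(a) Use the Gaussian errors and the outcome equation from the proof of Theorem 4. If $\gamma\le d$, then for small $\delta$ the function
$$G(w)=\delta\{w_{q+1}-\varphi(w_1,\dots,w_q)\}$$
satisfies Assumption 2. It gives the same law of the data as $G=0$, but has $\beta_{q+1}=\delta$.

If $\gamma>d$, replace $\varphi$ by its convolution $\varphi_h$ with a smooth, compactly supported kernel of order above $d$ and bandwidth $h=n^{-1/(2\gamma)}$. Then $\|\varphi-\varphi_h\|_\infty=O(h^d)$ and $|\varphi_h|_\gamma=O(h^{d-\gamma})$. With $\delta=c_0h^{\gamma-d}$, Assumption 2 holds and the divergence from $G=0$ is $O(c_0^2)$. The two-point bound gives the claim. For $q=1$, these functions $G$ are additive.

(b) By taking differences, suppose $\sum_\ell G_\ell(F_\ell(z))=0$ on the square. The set $O\subset(0,1)$ on which all $f_{2\ell}'$ are nonzero is open and dense. Let $\chi$ be smooth and supported in a compact interval inside $O$. Put
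$$H_\ell(w)=\int G_\ell\{w+f_{2\ell}(z)\}\chi(z)\,dz=\int G_\ell(w+y)k_\ell(y)\,dy,$$
where $k_\ell=(\chi/|f_{2\ell}'|)\circ f_{2\ell}^{-1}$ has compact support and Hölder smoothness $d-1$.

The $j$th Littlewood–Paley block of $G_\ell'$ is $O(2^{-j(\gamma-1)})$ in $L_\infty$, and that of $k_\ell$ is $O(2^{-j(d-1)})$ in $L_1$. Young's inequality gives $|H_\ell|_a<\infty$ for every $1<a<\gamma+d-1$. Since $\gamma>1$, we may take $a>d$.

Now $\sum_\ell H_\ell(f_{1\ell}(z_1))\equiv0$, so (12) gives $H_\ell'(f_{1\ell}(z_1))=0$ for all $\ell$ and $z_1$. That is,
$$\int G_\ell'(F_\ell(z_1,z_2))\chi(z_2)\,dz_2=0$$
for every such $\chi$. By continuity and the density of $O$, $G_\ell'(F_\ell(z))=0$ on the whole square. Hence $\beta$ is identified. ∎

## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13.

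Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. *J. Econometrics* 228.

Caetano, C. and Escanciano, J. C. (2021). Identifying multiple marginal effects with a single instrument. *Econometric Theory* 37.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Card, D., Lee, D. S., Pei, Z. and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. *Econometrica* 83.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Gautier, E. and Tsybakov, A. B. (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

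Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.

Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *J. Econometrics* 217.

Gunsilius, F. (2023). A condition for the identification of multivariate models with binary instruments. *J. Econometrics* 235. Corrigendum and addendum, arXiv:2607.01429.

Hairer, M. and Pillai, N. S. (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* 41.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.

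Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Inf. Inference* 9.

Kelejian, H. H. (1971). Two-stage least squares and econometric systems linear in parameters but nonlinear in the endogenous variables. *J. Amer. Statist. Assoc.* 66.

Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *J. Amer. Statist. Assoc.* 110.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Niu, Z., Gu, Y. and Li, W. (2022). Estimation and inference for high-dimensional nonparametric additive instrumental-variables regression. arXiv:2204.00111.

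Pfister, N. and Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. *Proc. UAI*.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Saengkyongam, S., Henckel, L., Pfister, N. and Peters, J. (2022). Exploiting independent instruments: identification and distribution generalization. *Proc. ICML*.

Schennach, S., White, H. and Chalak, K. (2012). Local indirect least squares and average marginal effects in nonseparable structural systems. *J. Econometrics* 166.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Zhu, Y. (2018). Sparse linear models and $\ell_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *J. Econometrics* 202.
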